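\documentclass[preprint]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsthm, mathtools}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Ap}{\mathcal{A}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\begin{frontmatter}
\title{Error Bounds Uniform in the Regularization for Gaussian Denoising Score Matching with Heavy-Tailed Fourier Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Score matching fits a kernel exponential family without its normalizing constant, and Random Fourier Features (RFF) make the fit cheap. The known bound on the squared distance between the solution with $m$ features and the exact kernel solution does not account for denoising. It is of order at least $1/(\lambda^2m)$, where $\lambda$ is the regularization parameter. We show that this order cannot be improved without noise, and that Gaussian noise changes it.

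We consider bounded data in a fixed dimension and a Gaussian or flat base density. For Mat\'ern kernels of smoothness greater than one, we replace $\lambda^{-2}$ by a power of $\log(1/\lambda)$, provided that $m$ exceeds a power of $\log(1/\lambda)$. The squared distance between the gradients of the two solutions, averaged over the noisy data, is $O(1/m)$ with no dependence on $\lambda$ or on the sample size. A single draw of features gives this for all data sets, noise levels and values of $\lambda$, with constants polynomial in the data radius and the inverse noise level. For the RBF kernel the same gradient bound holds if the frequencies are importance sampled from a Student distribution. With the standard RBF features it fails: on every data set with two distinct points, the worst error over $\lambda$ is $\exp(-\Theta(\sqrt{\log m}))$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

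Flexible density models are usually known only up to a normalizing constant, which makes their likelihood hard to optimize. Score matching~\cite{Hyvarinen} avoids the constant by comparing gradients of log-densities. For the kernel exponential family, whose natural parameter lies in a Reproducing Kernel Hilbert Space (RKHS), it leads to a linear problem with convergence guarantees~\cite{KEF,Zhou}. Perturbing the data with noise~\cite{Vincent} makes the method applicable to distributions with bounded or singular support.

The exact kernel solution is expensive. Its cost can be reduced by using a random subset of kernel centres~\cite{Nystrom,Yuan} or Random Fourier Features (RFF)~\cite{RFF,Szabo}. Tsimboy, Kapushev, Burnaev and Oseledets~\cite{Source} obtained the RFF solution $f^*_{n,m}$ of denoising score matching in closed form. Their Theorem~1 bounds $\E_{x,w}(f^*_{n,m}(x)-f^*_n(x))^2$, where $f_n^*$ is the exact solution, $n$ is the sample size and $m$ is the number of features. That theorem concerns the loss without noise, and its right-hand side contains a term of order $1/(\lambda^2m)$. Since the regularization parameter $\lambda$ has to decrease with $n$, the authors estimate that about $n$ features may be needed, and leave a refined analysis open.

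Much more is known for ridge regression. Perturbation bounds between the RFF and the exact predictor carry negative powers of $\lambda$~\cite{Schneider}. The sharper analyses~\cite{Rudi,Bach,Avron,Lanthaler,Wang} use at least as many features as the effective dimension at level $\lambda$, which for Mat\'ern kernels is a power of $1/\lambda$. For denoising score matching with random features, learning curves are known in a proportional high-dimensional limit~\cite{George}. Closest in spirit to this work, Ming and Yu~\cite{MingYu} show that suitably sampled Fourier features approximate analytic targets on a bounded domain at stretched exponential rates, on an event that does not depend on the target. They bound the distance to the target. The distance to the regularized kernel solution is a different quantity: the features must also reproduce the bias of that solution, its additive constant and its values away from the data.

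\paragraph{Contribution}
We bound the distance between $f^*_{n,m}$ and $f_n^*$ for the denoising loss. We assume Gaussian noise, bounded data and a Gaussian or flat base density. No assumption is made on how the data were generated. Constants and exponents depend on the dimension and on the kernel.
\begin{enumerate}
\item For Mat\'ern kernels of smoothness greater than one and the standard features, the quantity studied in~\cite{Source} is at most $\mathrm{polylog}(1/\lambda)/m$ once $m\ge\mathrm{polylog}(1/\lambda)$ (Theorem~\ref{thm:pointwise}). This number of features is exponentially smaller than the effective dimension.
\item For the same kernels, and for the RBF kernel with Student frequencies, the squared gradient error under the noisy data distribution is $O(1/m)$ uniformly in $\lambda>0$ and $n$. One event of high probability serves all data sets and noise levels (Theorem~\ref{thm:uniform}).
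\item For the standard features with a finite sixth spectral moment, the rate $1/m$ is optimal, the pointwise bound needs a logarithmic factor, and without noise the factor $\lambda^{-2}$ is unavoidable (Proposition~\ref{prop:lower}). For the standard RBF features and any data with two distinct points, the rate uniform in $\lambda$ is only $\exp(-\Theta(\sqrt{\log m}))$ (Theorem~\ref{thm:rbf}).
\end{enumerate}
The main step is to prove that the noise confines the exact solution to frequencies of polylogarithmic size, even for a rough kernel. For this we adapt the conjugation argument of Combes and Thomas~\cite{CT}. We also borrow the comparison of empirical and population norms on polynomial spaces from~\cite{CDL}, and the idea of sampling RBF frequencies from a wider distribution from~\cite{Avron}.

Section~\ref{sec:background} introduces the two solutions and our assumptions. Section~\ref{sec:main} states the bounds and discusses their consequences, and Section~\ref{sec:conclusion} concludes. All proofs are in~\ref{app:technical}.

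\section{Background}
\label{sec:background}

\subsection{Score matching}
The Fisher divergence between two densities is
\[
J(p_0\|p)=\frac12\int|\nabla\log p-\nabla\log p_0|^2\,p_0\,dx .
\]
Let $x_1,\dots,x_n\in\R^d$ be the data and let $\gamma_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$. The noisy data have the density
\[
\mu(x)=\frac1n\sum_{l=1}^n\gamma_\sigma(x-x_l).
\]
For $\sigma=0$ we let $\mu$ be the empirical measure. Denoising score matching minimizes $\int[\Delta\log p+\frac12|\nabla\log p|^2]\,d\mu$, and $\sigma=0$ gives ordinary score matching. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\mu$ for the inner product and the norm of $L^2(\mu;\R^d)$.

\subsection{Kernel exponential family}
Let $k(x-x')=\int e^{iw\cdot(x-x')}\rho(w)\,dw$, where $\rho$ is an even probability density, and let $\HH$ be the RKHS of $k$. The model is $p_f\propto q_0e^f$ with $f\in\HH$. Throughout, $\log q_0$ is a polynomial of degree at most two. The exact solution is
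\begin{equation}
\label{eq:exact}
\begin{gathered}
f_n^*=\argmin_{f\in\HH}\ \frac12\|\nabla f\|_\mu^2+\ell(f)+\frac\lambda2\|f\|_\HH^2,\\
\ell(f)=\int(\Delta f+\nabla f\cdot\nabla\log q_0)\,d\mu .
\end{gathered}
\end{equation}
For $\sigma>0$, integration by parts gives, as in~\cite{Vincent},
\[
\ell(f)=-\langle\nabla f,s\rangle,\qquad s=\nabla\log(\mu/q_0).
\]
We take this as the definition of $\ell$ when $\sigma>0$, so that one derivative of $f$ suffices. Then $f_n^*$ attains the minimum in
\begin{equation}
\label{eq:Adef}
\Ap(\lambda)=\min_{f\in\HH}\ \|\nabla f-s\|_\mu^2+\lambda\|f\|_\HH^2 .
\end{equation}

Let $\Gamma\ge2$. We say that the data, $\sigma$ and $q_0$ form a \emph{problem of size $\Gamma$} if $|x_l|\le\Gamma$ for all $l$, if $\Gamma^{-1}\le\sigma\le1$, and if the non-constant coefficients of $\log q_0$ are at most $\Gamma$ in absolute value. The sample size is arbitrary. We put
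\[
\bar\lambda=\min(\lambda,1),\qquad t=\log(1/\bar\lambda),\qquad \Lambda=\Gamma+t .
\]

\subsection{Random Fourier Features}
Let $\nu$ be a probability density. Let $P$ be the law of $\omega=(w,b)$, where $w\sim\nu$ and $b\sim U[0,2\pi]$ are independent. The features are
\[
\phi_\omega(x)=\sqrt{2\rho(w)/\nu(w)}\,\cos(w\cdot x+b).
\]
We call them \emph{standard} if $\nu=\rho$. We write $P[\cdot]$ for the integral over $\omega$ and $\|\cdot\|_P$ for the norm of $L^2(P)$. The space $\HH$ consists of the functions $P[a\phi]$ with $a\in L^2(P)$, and $\|f\|_\HH$ is the least $\|a\|_P$ over such representations~\cite{Bach}.

Let $P_m$ be the empirical measure of $m$ independent draws $\omega_1,\dots,\omega_m$ from $P$. The RFF solution $f^*_{n,m}$ minimizes~\eqref{eq:exact} over the functions $P_m[a\phi]$, with the penalty $\frac\lambda2\|a\|^2_{P_m}$. For the standard features this is the estimator of~\cite{Source}.

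We use the following conditions, with constants $K\ge1$ and $\kappa\ge0$.
\begin{itemize}
\item[(A1)] $\int|w|^2\rho\,dw\le K$, and $K^{-1}e^{-K|w|^2}\le\rho(w)\le K\nu(w)$ for all $w$.
\item[(A2)] $\rho(w)/\nu(w)\le K(1+|w|)^\kappa\rho(w')$ whenever $|w-w'|\le(1+|w|)^{-1}$.
\item[(A3)] $\rho(w)\ge K^{-1}(1+|w|)^{-\kappa}$ for all $w$.
\end{itemize}
For the standard features, (A3) and a finite second moment imply (A1) and (A2) with a larger $K$. This covers all Mat\'ern kernels of smoothness greater than one. The RBF kernel, for which $\rho$ is a nondegenerate Gaussian, satisfies (A1) and (A2) when $\nu$ is a multivariate Student density. With $\nu=\rho$ it satisfies only (A1).

We set
\[
r=3d+\kappa+1 .
\]
Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $d$, $K$ and $\kappa$ and may change from line to line, and $\E$ is the expectation over the features.

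\section{Error Bounds for Kernel Denoising Score Matching}
\label{sec:main}
We first describe the exact solution, then bound the error of its RFF approximation, and then show which parts of the bounds cannot be improved.

\subsection{The denoising solution in RKHS}
It was observed in~\cite{Source} that the noise damps the high-frequency features in the loss. This alone does not control the solution, because solving the linear problem mixes frequencies and can amplify them by $1/\lambda$. The next proposition shows that exponential decay survives, at a rate that depends only logarithmically on $\lambda$.

\begin{proposition}
\label{prop:decay}
Assume (A1). For every problem of size $\Gamma$ and every $\lambda>0$, the coefficient of least norm in $f_n^*=P[a\phi]$ satisfies
\[
(1+|w|)\,|a(w,b)|\le\exp\bigl(C\Lambda-c\Lambda^{-3/2}|w|\bigr).
\]
\end{proposition}

The function $\log(\mu/q_0)$ is in general unbounded, and then it does not belong to $\HH$. It is analytic, however, and this controls~\eqref{eq:Adef}.

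\begin{proposition}
\label{prop:approx}
Assume (A1). For every problem of size $\Gamma$ and every $\lambda>0$,
\[
\bar\lambda+\Ap(\lambda)\le C\Lambda^{6r}\exp\bigl(-c\sqrt t/\Gamma^3\bigr).
\]
If (A3) also holds, then $\Ap(\lambda)\le C\Lambda^{4r}\lambda$.
\end{proposition}
See \ref{app:decay} and \ref{app:approx} for the proofs.

\subsection{Error of the RFF solution}
Let $B=1+\|f_n^*\|_\HH^2$. Since $\lambda\|f_n^*\|_\HH^2\le\Ap(\lambda)\le\|s\|_\mu^2\le C\Gamma^4$, we have
\begin{equation}
\label{eq:B}
B\le C\Gamma^4/\bar\lambda\quad\text{always},\qquad B\le C\Lambda^{4r}\quad\text{under (A1) and (A3)}.
\end{equation}
The first theorem bounds the quantity considered in~\cite{Source}.

\begin{theorem}
\label{thm:pointwise}
Assume (A1) and (A2). For every problem of size $\Gamma$, every $\lambda>0$ and every $m\ge C\Lambda^{7r}$,
\[
\sup_{x\in\R^d}\E\bigl(f^*_{n,m}(x)-f^*_n(x)\bigr)^2+\frac1\lambda\,\E\|\nabla f^*_{n,m}-\nabla f_n^*\|_\mu^2\le\frac{C\Lambda^{7r}B}{m}.
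\]
In particular, if (A3) also holds, then for a test point $x$ that has any distribution and is independent of the features,
\[
\E_{x,w}\bigl(f^*_{n,m}(x)-f^*_n(x)\bigr)^2\le\frac{C\bigl(\Gamma+\log(1/\bar\lambda)\bigr)^{11r}}{m}.
\]
\end{theorem}

The second theorem removes $\lambda$ from the gradient error and holds for all problems at once.

\begin{theorem}
\label{thm:uniform}
Assume (A1) and (A2), and let $m\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the features, the following holds simultaneously for all $\Gamma\ge2$, all problems of size $\Gamma$ and all $\lambda>0$:
\begin{equation}
\label{eq:uniform}
\|\nabla f^*_{n,m}-\nabla f_n^*\|_\mu^2\le\frac{C\,\Gamma^{72r}\log(2/\delta)}{m}.
\end{equation}
On the same event, whenever $m\ge C\Lambda^{6r}\log(2/\delta)$,
\begin{equation}
\label{eq:sup}
\sup_{|x|\le\Gamma}\bigl(f^*_{n,m}(x)-f^*_n(x)\bigr)^2\le\frac{C\Lambda^{6r}B\log(2/\delta)}{m}.
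\end{equation}
\end{theorem}
Both theorems are proved in \ref{app:upper}.

\subsection{Lower bounds}
The rate in $m$, a logarithmic factor in Theorem~\ref{thm:pointwise} and the presence of noise are all necessary.

\begin{proposition}
\label{prop:lower}
Let $\nu=\rho$ be positive everywhere, with $\int|w|^6\rho\,dw<\infty$. Fix the data, $q_0$ and $\sigma\in[0,1]$, and put
\[
V_\lambda(x)=\liminf_{m\to\infty}\ m\,\E\bigl(f^*_{n,m}(x)-f^*_n(x)\bigr)^2 .
\]
\begin{enumerate}
\item[(i)] If $\sigma=0$, then $\inf_{0<\lambda\le1}\lambda^2V_\lambda(x)>0$ for every $x$.
\item[(ii)] If $\sigma>0$ and $s\ne0$, then for all $\lambda>0$ and all $x$ we have $V_\lambda(x)>0$ and $\liminf_m m\,\E\|\nabla f^*_{n,m}-\nabla f_n^*\|^2_\mu>0$.
\item[(iii)] If $\sigma>0$, $q_0$ is flat and (A3) holds, then
\[
\liminf_{\lambda\to0}\ \sup_xV_\lambda(x)/\log(1/\lambda)>0 .
\]
\end{enumerate}
\end{proposition}

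Condition (A2) cannot be dropped either. It fails for the standard RBF features, which are the ones used in the experiments of~\cite{Source}.

\begin{theorem}
\label{thm:rbf}
Let $\nu=\rho$ be a nondegenerate centred Gaussian density. Fix a problem of size $\Gamma$ whose data contain two distinct points. There are $c,C,\theta>0$, depending on $\rho$ and on the problem, such that for all large $m$
\[
e^{-C\sqrt{\log m}}\le\E\sup_{\lambda>0}\|\nabla f^*_{n,m}-\nabla f_n^*\|_\mu^2\le e^{-c\sqrt{\log m}}.
\]
The lower bound already holds at the single value $\lambda=m^{-\theta}$.
\end{theorem}
The proofs are in \ref{app:lower} and \ref{app:rbf}.

\subsection{Discussion}
The event in Theorem~\ref{thm:uniform} depends on the features only. For a fixed kernel, one may therefore tune $\lambda$ and $\sigma$, fit a Gaussian $q_0$ and change mini-batches while keeping the same features. For the RBF kernel, Theorems~\ref{thm:uniform} and~\ref{thm:rbf} show that a change of the sampling distribution turns a rate slower than every power of $m$ into $1/m$. The closed form of~\cite{Source} still applies, since each feature is only rescaled.

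The bound~\eqref{eq:uniform} also controls function values up to an additive constant, which does not affect the model density. Let $p_0$ be a bounded density supported in $\{|x|\le\Gamma\}$. On this ball $\mu$ is bounded below in terms of $\Gamma$ and $d$. The Poincar\'e inequality on the ball then gives $\Var_{x\sim p_0}(f^*_{n,m}(x)-f_n^*(x))=O(\log(2/\delta)/m)$, uniformly in $\lambda$ and $n$.

For a fixed noise level, polylogarithmically many features are enough for estimation.

\begin{corollary}
\label{cor:stat}
Assume (A1)--(A3). Fix $\sigma\in(0,1]$ and $q_0$, and draw the data independently from any compactly supported distribution $p_0$. There is a constant $C'$, not depending on $n$ or $m$, such that for $n\ge2$, $\lambda=n^{-2}$ and $m\ge C'\log^{7r}n$,
\[
\E\,J\bigl(p_0*\gamma_\sigma\,\big\|\,p_{f^*_{n,m}}\bigr)\le C'/n,
\]
where the expectation is over the data and the features.
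\end{corollary}
The proof is in \ref{app:stat}. Nearly parametric rates for the smoothed score are known for kernel density estimators~\cite{WWY}. The point of the corollary is the number of features.

The upper bounds have two limitations. First, their exponents grow linearly with $d+\kappa$ and were not optimized, so they describe the dependence on $\lambda$, $m$ and $n$ in a fixed dimension and are not practical feature counts. Second, for the RBF kernel with Student frequencies, our pointwise bound keeps the factor $B$, which~\eqref{eq:B} bounds only by a multiple of $1/\bar\lambda$.

\section{Conclusion}
\label{sec:conclusion}
Gaussian noise changes how well Fourier features reproduce the kernel score matching solution. For bounded data, a Gaussian or flat base density and Mat\'ern kernels of smoothness greater than one, the factor $\lambda^{-2}$ becomes polylogarithmic in the pointwise error, and the gradient error is bounded independently of $\lambda$. For the RBF kernel the gradient bound holds with Student frequencies and fails with the standard ones. The optimal powers of $\log(1/\lambda)$ and $1/\sigma$, and the case of non-Gaussian noise, remain open.

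\appendix
\section{Technical Results}
\label{app:technical}

\subsection{Exact expression for the error}
Write $f=f_n^*=P[a\phi]$ and $f_m=f^*_{n,m}=P_m[a_m\phi]$, where $\|a\|_P=\|f\|_\HH$. Put $\psi_\omega=\nabla\phi_\omega\in L^2(\mu;\R^d)$ and
\begin{gather*}
T=P[\psi\otimes\psi],\qquad T_m=P_m[\psi\otimes\psi],\qquad R=\lambda(T+\lambda)^{-1},\qquad R_m=\lambda(T_m+\lambda)^{-1},\\
D=\nabla f_m-\nabla f,\qquad Z=(P_m-P)[a\psi].
\end{gather*}
For every $\sigma\ge0$, the first order conditions are
\begin{equation}
\label{eq:foc}
\lambda a(\omega)=-\ell(\phi_\omega)-\langle\nabla f,\psi_\omega\rangle,\qquad
\lambda a_m(\omega_j)=-\ell(\phi_{\omega_j})-\langle\nabla f_m,\psi_{\omega_j}\rangle .
\end{equation}
We use the first one to define $a$ at every $\omega$. Subtraction gives $\lambda(a_m-a)(\omega_j)=-\langle D,\psi_{\omega_j}\rangle$. Hence $D=Z-\lambda^{-1}T_mD$, and
\begin{equation}
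\label{eq:identity}
D=R_mZ,\qquad \|D\|_\mu^2+\lambda\|a_m-a\|_{P_m}^2=\langle D,Z\rangle=\lambda\langle Z,(T_m+\lambda)^{-1}Z\rangle .
\end{equation}
The pointwise error splits as
\begin{equation}
\label{eq:split}
f_m(x)-f(x)=P_m[(a_m-a)\phi(x)]+(P_m-P)[a\phi(x)].
\end{equation}

Now consider a problem of size $\Gamma$. Then~\eqref{eq:foc} gives
\begin{equation}
\label{eq:resid}
s-\nabla f=Rs,\qquad s-\nabla f_m=R_ms,\qquad a(\omega)=\langle(T+\lambda)^{-1}s,\psi_\omega\rangle .
\end{equation}
Convexity of the Fisher information gives $\|\nabla\log\mu\|_\mu^2\le d/\sigma^2$, so $\|s\|_\mu\le C\Gamma^2$. Both $R$ and $R_m$ lie between $0$ and $I$, and both solutions have objective value at most that of the zero function. Therefore
\begin{equation}
\label{eq:crude}
\|D\|_\mu\le\|s\|_\mu\le C\Gamma^2,\qquad \|a\|_P+\|a_m\|_{P_m}\le C\Gamma^2\lambda^{-1/2}.
\end{equation}
By the spectral theorem, $\|Rs\|_\mu$ and $\|R_ms\|_\mu$ are nondecreasing in $\lambda$. Also $\|Rs\|_\mu^2\le\Ap(\lambda)$. Indicating $\lambda$ by a subscript, we obtain
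\begin{equation}
\label{eq:monotone}
\|D_\lambda\|_\mu\le2\Ap(\lambda_*)^{1/2}+\|D_{\lambda_*}\|_\mu\qquad\text{for }0<\lambda\le\lambda_* .
\end{equation}

It is convenient to have a complex form of the coefficients. For $\beta:\R^d\to\mathbb C$ put
\[
\beta^\sharp(w,b)=\sqrt{2\rho(w)/\nu(w)}\,\Real\bigl(e^{-ib}\beta(w)\bigr).
\]
Then $\|\beta^\sharp\|_P=\|\beta\|_{L^2(\rho)}$, and $|\beta^\sharp|\le\sqrt{2K}|\beta|$ under (A1). With $\hat g(w)=\int e^{-iw\cdot x}g(x)\,dx$, define $U:L^2(\rho;\mathbb C)\to L^2(\mu;\mathbb C^d)$ and its adjoint by
\[
U\beta(x)=\int iw\,e^{iw\cdot x}\beta(w)\rho(w)\,dw,\qquad U^*v(w)=-iw\cdot\widehat{v\mu}(w).
\]
Both $T$ and $UU^*$ have the kernel $\int ww^\top\cos(w\cdot(x-x'))\rho(w)\,dw$, so $T=UU^*$. For real $v$ we have $\langle v,\psi\rangle=(U^*v)^\sharp$. Likewise $\phi(x)=(e^{-iw\cdot x})^\sharp$.

\subsection{Proof of Proposition~\ref{prop:decay}}
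\label{app:decay}
Let $A=U^*U$, $\beta=U^*s$ and $\alpha=U^*(T+\lambda)^{-1}s$. Then $a=\alpha^\sharp$ by~\eqref{eq:resid}, and $(A+\lambda)\alpha=\beta$ at every $w$.

We have $s\mu=\nabla\mu-\mu\nabla\log q_0$, and
\[
|\hat\mu(w)|\le e^{-\sigma^2|w|^2/2},\qquad |\nabla\hat\mu(w)|\le(\Gamma+|w|)e^{-\sigma^2|w|^2/2}.
\]
It follows that
\begin{equation}
\label{eq:beta}
|\beta(w)|\le C\Gamma|w|(\Gamma+|w|)e^{-\sigma^2|w|^2/2}\le C\Gamma^3e^{-\sigma|w|}.
\end{equation}

\emph{Conjugation.} For $y\in\mathbb C^d$, let $A_y$ be the integral operator on $L^2(\rho)$ with the kernel
\[
A_y(w,w')=e^{y\cdot(w-w')}\,(w\cdot w')\,\hat\mu(w-w').
\]
Then $A_0=A$, and $|A_y(w,w')|\le e^{|y|^2/(2\sigma^2)}|w||w'|$. By (A1), $y\mapsto A_y$ is an entire function with values in the Hilbert--Schmidt operators.

Let $y\ne0$ be real, with
\[
|y|\le\eta:=\sigma/\sqrt{\log(e+8K/\lambda)} .
\]
Note that $c\Lambda^{-3/2}\le\eta\le\sigma$. The function $e^{y\cdot w}\hat\mu(w)$ is the Fourier transform of $x\mapsto\mu(x-iy)$. Hence, for $g\in L^2(\rho)$,
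\[
\Real\langle A_yg,g\rangle_{L^2(\rho)}=\int|Ug(x)|^2\,\Real\mu(x-iy)\,dx,
\]
where
\[
\Real\mu(x-iy)=\frac{e^{|y|^2/(2\sigma^2)}}n\sum_{l}\gamma_\sigma(x-x_l)\cos\frac{y\cdot(x-x_l)}{\sigma^2}.
\]
Under $\gamma_\sigma(\cdot-x_l)$, the argument of the cosine is a centred Gaussian with variance $|y|^2/\sigma^2$. The cosine is therefore negative with probability at most $2\exp(-\pi^2\sigma^2/(8|y|^2))\le2e^{-\sigma^2/\eta^2}$. Since $|Ug(x)|^2\le K\|g\|^2_{L^2(\rho)}$, we get
\[
\Real\langle A_yg,g\rangle_{L^2(\rho)}\ge-4Ke^{-\sigma^2/\eta^2}\|g\|^2_{L^2(\rho)}\ge-\frac\lambda2\|g\|^2_{L^2(\rho)} .
\]
Thus $A_y+\lambda$ is invertible, and its inverse has norm at most $2/\lambda$. The same holds for $A_{\zeta y}$ whenever $\zeta\in\mathbb C$ and $|\Real\zeta|\le1$, because the imaginary part of $\zeta$ only conjugates the operator by a unitary multiplication.

\emph{Analytic continuation.} For a bounded $g$ with compact support, consider
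\[
\zeta\mapsto\bigl\langle(A_{\zeta y}+\lambda)^{-1}(e^{\zeta y\cdot w}\beta)-e^{\zeta y\cdot w}\alpha,\ g\bigr\rangle_{L^2(\rho)} .
\]
By the Gaussian decay in~\eqref{eq:beta}, this function is holomorphic near the strip $|\Real\zeta|\le1$. It vanishes on the imaginary axis, and hence at $\zeta=1$. So $e^{y\cdot w}\alpha=(A_y+\lambda)^{-1}(e^{y\cdot w}\beta)$, and $\|e^{y\cdot w}\alpha\|_{L^2(\rho)}\le C\Gamma^3/\lambda$.

Finally, the identity $\lambda e^{y\cdot w}\alpha=e^{y\cdot w}\beta-A_y(e^{y\cdot w}\alpha)$ holds at every point. The bound on the kernel of $A_y$ and the Cauchy--Schwarz inequality give
\[
e^{y\cdot w}|\alpha(w)|\le C\Gamma^3\bar\lambda^{-2}(1+|w|).
\]
Choose $y$ of length $\eta$ with $y\cdot w=\eta|w|$. The proposition follows from $(1+|w|)^2\le C\eta^{-2}e^{\eta|w|/2}$ and $C\Gamma^3\bar\lambda^{-2}\eta^{-2}\le e^{C\Lambda}$. \qed

\subsection{Proof of Proposition~\ref{prop:approx}}
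\label{app:approx}
For $\lambda>1$ both claims follow from $\Ap(\lambda)\le C\Gamma^4$, so let $\lambda\le1$. Drop the constant term of $\log q_0$. Then $s=\nabla u$, where
\begin{equation}
\label{eq:M}
u(z)=\log M(z)-\frac{z\cdot z}{2\sigma^2}-\log q_0(z),\qquad M(z)=\sum_lc_l\,e^{z\cdot x_l/\sigma^2},
\end{equation}
and the weights $c_l\propto e^{-|x_l|^2/(2\sigma^2)}$ sum to one.

For real $x,y$ with $|y|\le\Gamma^{-3}$ we have $|y\cdot x_l|/\sigma^2\le1$, and so
\[
M(x)\cos1\le\Real M(x+iy)\le|M(x+iy)|\le M(x),\qquad|\log M(x)|\le\Gamma^3|x| .
\]
Thus $u$ is holomorphic near this tube, and $|u(x+iy)|+|\nabla u(x)|\le C\Gamma^3(1+|x|^2)$.

Let $L\ge2\Gamma$ and $\chi=\mathbf 1_{\{|x|\le2L\}}*\gamma_1$. The function $|1-\chi|+|\nabla\chi|$ is bounded by $C$, and is at most $Ce^{-L^2/4}$ for $|x|\le L$. Also $\mu\{|x|>L\}\le Ce^{-L^2/16}$. By the Cauchy--Schwarz inequality,
\[
\|\nabla(\chi u)-s\|_\mu^2\le C\Gamma^6\int(1+|x|^2)^2(|1-\chi|+|\nabla\chi|)^2\,d\mu\le C\Gamma^{10}e^{-L^2/32}.
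\]
Take $L$ to be a large constant multiple of $\Lambda$, so that the right-hand side is at most $\lambda$.

The function $\chi$ is entire, with $|\chi(x+iy)|\le e^{|y|^2/2}\chi(x)$. Shifting the contour of the Fourier integral by $-i\Gamma^{-3}w/|w|$ gives
\[
|\widehat{\chi u}(w)|\le C\Gamma^3L^{d+2}e^{-|w|/\Gamma^3}\le C\Lambda^{d+5}e^{-|w|/\Gamma^3}.
\]
Recall that $\|g\|_\HH^2=(2\pi)^{-2d}\int|\hat g|^2/\rho\,dw$. Under (A3) we get $\|\chi u\|_\HH^2\le C\Lambda^{5d+3\kappa+10}\le C\Lambda^{4r}$, which proves the second claim.

For the first claim, let $\hat g$ be the restriction of $\widehat{\chi u}$ to the ball $|w|\le W$, where $W^2=t/(2K)$. Then, using (A1),
\begin{align*}
\sup_x|\nabla(g-\chi u)(x)|^2&\le C\Lambda^{8d+16}e^{-W/\Gamma^3},\\
\lambda\|g\|_\HH^2&\le C\lambda e^{KW^2}\Lambda^{5d+10}=C\Lambda^{5d+10}e^{-t/2}.
\end{align*}
It remains to note that $8d+16\le6r$ and $\lambda\le e^{-t/2}\le Ce^{-\sqrt t}$. \qed

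\subsection{A data-independent quadrature estimate}
In this subsection we assume (A1) and (A2). For an integer $N\ge1$, let $\mathbf 1_N$ be the indicator of $\{w\in[-N,N)^d\}$. Let $\mathcal V_N$ be the real space of all functions $Q^\sharp$, where $Q$ vanishes outside $[-N,N)^d$ and is a complex polynomial of degree at most $N$ on each half-open unit lattice cube. Then $\mathcal V_N\subset\mathcal V_{N+1}$ and $\mathbf 1_N\mathcal V_{N+1}\subset\mathcal V_{N+1}$. Define
\begin{gather*}
\epsilon_N=\sup\bigl\{|(P_m-P)[gh]|:\ g,h\in\mathcal V_N,\ \|g\|_P\le1,\ \|h\|_P\le1\bigr\},\\
\Xi=\sup_{N\ge1}N^{-r}\epsilon_N .
\end{gather*}
The random variable $\Xi$ depends on the features only.

\begin{lemma}
\label{lem:Xi}
For all $z\ge0$ we have $\Pr(\sqrt m\,\Xi>z)\le2e^{-cz^2}$. In particular, $\E\,\Xi^2\le C/m$.
\end{lemma}
\begin{proof}
Let $g=Q^\sharp\in\mathcal V_N$ and $w\in[-N,N)^d$. The point $w$ lies in a subcube $I$ of its lattice cube with side $1/(2dN)$. The diameter of $I$ is at most $(1+|w|)^{-1}$. The orthonormal Legendre polynomial of degree $j$ on $[0,1]$ is bounded by $\sqrt{2j+1}$. Expanding $Q$ in products of these polynomials gives
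\[
|Q(w)|^2\le(N+1)^{2d}(2dN)^d\int_I|Q|^2\,dw' .
\]
By (A2), $g(\omega)^2\le\tau_N\|g\|_P^2$ for all $\omega$, where $\tau_N=C_0N^{r-1}$.

Let $e(\omega)$ be the vector of values of an $L^2(P)$-orthonormal basis of $\mathcal V_N$. The last inequality says that $|e(\omega)|^2\le\tau_N$. The quantity $\epsilon_N$ is at most the Frobenius norm of $(P_m-P)[ee^\top]$. This norm has expectation at most $\tau_N/\sqrt m$, and it changes by at most $2\tau_N/m$ when one feature is replaced. The bounded differences inequality~\cite{McDiarmid} gives
\[
\Pr\bigl(\sqrt m\,\epsilon_N>\tau_N(1+z)\bigr)\le e^{-z^2/2}.
\]
Apply this with $Nz$ in place of $z$ and sum over $N$. For $z\ge2$ we get $\Pr(\sqrt m\,\Xi>C_0(1+z))\le\sum_{N\ge1}e^{-N^2z^2/2}\le2e^{-z^2/2}$, which implies the claim.
\end{proof}

Fix a problem of size $\Gamma$. A \emph{test function} is a function of $\omega$ of the form $h=\langle v,\psi\rangle$ with $\|v\|_\mu\le1$, or of the form $h=\phi(x)$ with $|x|\le\Gamma$. Every test function satisfies $|h|\le C(1+|w|)$.

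\begin{lemma}
\label{lem:taylor}
For every test function $h$ and every $N\ge C\Gamma$, there is $h_N\in\mathcal V_N$ with $|\mathbf 1_Nh-h_N|\le e^{-N}$ everywhere.
\end{lemma}
\begin{proof}
Let $h=(U^*v)^\sharp$. On a lattice cube with vertex $w_0$, write $w=w_0+\xi$ with $|\xi|\le\sqrt d$. In the formula
\[
U^*v(w)=-iw\cdot\int v(x)e^{-iw_0\cdot x}e^{-i\xi\cdot x}\,d\mu,
\]
replace $e^{-i\xi\cdot x}$ by its Taylor polynomial of degree $N-1$. The result is a polynomial of degree at most $N$ in $w$. The Taylor remainder is at most $|\xi\cdot x|^N/N!$, and the norm of $\xi\cdot x$ in $L^{2N}(\mu)$ is at most $\sqrt d(\Gamma+\sqrt{2N})$. By the Cauchy--Schwarz inequality, the error in $h$ on $[-N,N)^d$ is at most
\[
\sqrt{2Kd}\,N\Bigl(\frac{e\sqrt d\,(\Gamma+\sqrt{2N})}N\Bigr)^N ,
\]
which is at most $e^{-N}$ for $N\ge C\Gamma$. For $h=(e^{-iw\cdot x})^\sharp$ the same expansion applies, with $|\xi\cdot x|\le\sqrt d\,\Gamma$.
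\end{proof}

The next lemma is deterministic.

\begin{lemma}
\label{lem:key}
There is a constant $C_*$, depending only on $d$, $K$ and $\kappa$, with the following property. Suppose that
\begin{equation}
\label{eq:good}
C_*\Lambda^{3r}\,\Xi\le1,
\end{equation}
and put $\Theta=\Lambda^{3r}\sqrt B\,\Xi$. Then
\[
\bar\lambda^{-1/2}\|D\|_\mu+\|a_m-a\|_{P_m}+\sup_{|x|\le\Gamma}|f_m(x)-f(x)|\le C\Theta .
\]
\end{lemma}
\begin{proof}
Let $N_0=\lceil C_1\Lambda^3\rceil$, where the large constant $C_1\ge1$ is chosen below. We then choose $C_*$ so that~\eqref{eq:good} implies $\epsilon_{N_0}\le N_0^r\Xi\le1/2$. We claim that every test function $h$ satisfies
\begin{equation}
\label{eq:quad}
|(P_m-P)[ah]|\le C\Theta\bigl(\min(\|h\|_P,\|h\|_{P_m})+\bar\lambda\bigr).
\end{equation}

By~\eqref{eq:resid}, $a$ is a test function multiplied by a number of size at most $\|s\|_\mu/\lambda\le e^{C\Lambda}$. For $N\ge N_0$, Lemma~\ref{lem:taylor} therefore gives $g_N\in\mathcal V_N$ with $|\mathbf 1_Na-g_N|\le e^{C\Lambda-N}$. Outside $[-N,N)^d$ we use Proposition~\ref{prop:decay}. Since $N\Lambda^{-3/2}\ge\sqrt N$, we obtain, everywhere,
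\begin{equation}
\label{eq:gN}
(1+|w|)\,|a-g_N|\le e^{C\Lambda-c\sqrt N},\qquad|g_N|\le e^{C\Lambda}.
\end{equation}
The constants here do not depend on $C_1$.

Let $h_N$ be given by Lemma~\ref{lem:taylor}, so that $|h_N|\le CN$. The difference
\[
ah-g_Nh_N=(a-g_N)h+g_N(\mathbf 1_Nh-h_N)
\]
tends to zero uniformly. Moreover,
\[
g_{N+1}h_{N+1}-g_Nh_N=(g_{N+1}-g_N)\,h_{N+1}+g_N\,(\mathbf 1_Nh_{N+1}-h_N).
\]
All four factors on the right lie in $\mathcal V_{N+1}$. Their supremum norms are at most $2e^{C\Lambda-c\sqrt N}$, $CN$, $e^{C\Lambda}$ and $2e^{-N}$, respectively. Summing over $N\ge N_0$ gives
\[
|(P_m-P)[ah-g_{N_0}h_{N_0}]|\le\Xi\sum_{N\ge N_0}(N+1)^{r+1}e^{C\Lambda-c\sqrt N}\le\Xi\,e^{-\Lambda}\le\Xi\,\bar\lambda,
\]
provided that $C_1$ is large enough.

The remaining term satisfies
\[
|(P_m-P)[g_{N_0}h_{N_0}]|\le N_0^r\,\Xi\,\|g_{N_0}\|_P\|h_{N_0}\|_P .
\]
For large $C_1$, \eqref{eq:gN} gives $\|g_{N_0}\|_P\le\|a\|_P+1\le\sqrt{2B}$. Since $e^{-N_0}\le\bar\lambda$, we have $\|h_{N_0}\|_P\le\|h\|_P+\bar\lambda$. Since $\epsilon_{N_0}\le1/2$, we also have
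\[
\|h_{N_0}\|_P\le\sqrt2\,\|h_{N_0}\|_{P_m}\le\sqrt2\,(\|h\|_{P_m}+\bar\lambda).
\]
This proves~\eqref{eq:quad}.

Now take $h=\langle v,\psi\rangle$ with $\|v\|_\mu=1$. Then $(P_m-P)[ah]=\langle Z,v\rangle$, $\|h\|_P^2\le K$ and $\|h\|_{P_m}^2=\langle v,T_mv\rangle$. Since $\bar\lambda^2\le\lambda$, inequality~\eqref{eq:quad} gives
\[
|\langle Z,v\rangle|\le C\Theta\min\bigl(1,\langle v,(T_m+\lambda)v\rangle^{1/2}\bigr).
\]
Hence $\|Z\|_\mu\le C\Theta$ and $\langle Z,(T_m+\lambda)^{-1}Z\rangle\le C\Theta^2$. By~\eqref{eq:identity}, $\|D\|_\mu\le C\Theta\min(1,\sqrt\lambda)$ and $\|a_m-a\|_{P_m}\le C\Theta$.

The first term of~\eqref{eq:split} is at most $\sqrt{2K}\|a_m-a\|_{P_m}$ in absolute value, for every $x$. For $|x|\le\Gamma$ the second term is at most $C\Theta$ in absolute value, by~\eqref{eq:quad} with $h=\phi(x)$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:pointwise} and~\ref{thm:uniform}}
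\label{app:upper}
\emph{Theorem~\ref{thm:pointwise}.} Fix $x\in\R^d$ and put $Y=(f_m(x)-f(x))^2+\lambda^{-1}\|D\|_\mu^2$. On the event~\eqref{eq:good}, Lemma~\ref{lem:key} and~\eqref{eq:split} give
\[
Y\le C\Theta^2+2\bigl((P_m-P)[a\phi(x)]\bigr)^2 .
\]
By Lemma~\ref{lem:Xi}, $\E\Theta^2\le C\Lambda^{6r}B/m$. The last term has expectation at most $4K\|a\|_P^2/m$.

Off this event, $Y\le C\Gamma^4/\lambda$ by~\eqref{eq:crude}. By Lemma~\ref{lem:Xi}, the event fails with probability at most $2e^{-2z}$, where $z=cm\Lambda^{-6r}$. For $m\ge C\Lambda^{7r}$ we have $z\ge\Lambda$, and then
\[
2e^{-2z}\le2e^{-\Lambda}/z\le C\bar\lambda\Lambda^{6r}/m .
\]
Therefore $\E Y\le C\Lambda^{6r}(B+\Gamma^4)/m\le C\Lambda^{7r}B/m$. The second claim follows from~\eqref{eq:B} by integrating over $x$. \qed

\medskip
\emph{Theorem~\ref{thm:uniform}.} By Lemma~\ref{lem:Xi}, $\Xi^2\le C\log(2/\delta)/m$ with probability at least $1-\delta$. On this event, \eqref{eq:sup} follows from Lemma~\ref{lem:key}. For~\eqref{eq:uniform}, it suffices to prove the deterministic inequality
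\begin{equation}
\label{eq:det}
\|D_\lambda\|_\mu\le C\Gamma^{36r}\,\Xi\qquad\text{for all }\lambda>0 .
\end{equation}
Write $t=\Gamma^6t'$, so that $\Lambda\le\Gamma^6(1+t')$. Proposition~\ref{prop:approx} gives, for every $\lambda>0$,
\begin{equation}
\label{eq:free}
\Lambda^{3r}\bigl(\bar\lambda+\Ap(\lambda)\bigr)^{1/2}\le C\Gamma^{36r}(1+t')^{6r}e^{-c\sqrt{t'}}\le C\Gamma^{36r}.
\end{equation}
There are three cases.
\begin{enumerate}
\item Condition~\eqref{eq:good} holds at $\lambda$. Since $\bar\lambda B\le\bar\lambda+\Ap(\lambda)$, Lemma~\ref{lem:key} and~\eqref{eq:free} give~\eqref{eq:det}.
\item $C_*\Gamma^{3r}\Xi>1$. Then~\eqref{eq:crude} gives $\|D_\lambda\|_\mu\le C\Gamma^{3r+2}\Xi$.
\item Neither holds. By continuity there is $\lambda_*\in(\lambda,1]$ at which~\eqref{eq:good} is an equality. The first case bounds $\|D_{\lambda_*}\|_\mu$. Let $\Lambda_*$ be the value of $\Lambda$ at $\lambda_*$. By~\eqref{eq:free},
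\[
\Ap(\lambda_*)^{1/2}=C_*\Lambda_*^{3r}\,\Xi\,\Ap(\lambda_*)^{1/2}\le C\Gamma^{36r}\,\Xi .
\]
Now~\eqref{eq:monotone} gives~\eqref{eq:det}. \qed
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}
Here constants may depend on $\rho$, on the data, and on $q_0$ and $\sigma$. By~\eqref{eq:foc}--\eqref{eq:split},
\[
f_m(x)-f(x)=(P_m-P)[a\phi(x)]-\bigl\langle Z,(T_m+\lambda)^{-1}P_m[\phi(x)\psi]\bigr\rangle .
\]
Fix $\lambda$. By~\eqref{eq:foc}, $a=O(1+|w|^2)$, so $a\psi$ is square integrable and $\sqrt mZ$ is bounded in probability. By the law of large numbers, $T_m\to T$ and $P_m[\phi(x)\psi]\to P[\phi(x)\psi]$ in norm. Thus $\sqrt m(f_m(x)-f(x))$ differs from $\sqrt m(P_m-P)[ah_x]$ by a term that tends to zero in probability, where
\[
h_x(\omega)=\phi_\omega(x)-\bigl\langle\psi_\omega,(T+\lambda)^{-1}P[\phi(x)\psi]\bigr\rangle .
\]
The central limit theorem and Fatou's lemma for weak convergence give
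\[
V_\lambda(x)\ge\Var_P(ah_x).
\]

The functions $a$ and $h_x$ are real analytic in $(w,b)$, with $a(0,b)=0$ and $h_x(0,b)=\sqrt2\cos b$. If $a\not\equiv0$, their product vanishes at $w=0$ but not identically. Since $\rho>0$, we conclude that
\begin{equation}
\label{eq:positive}
a\not\equiv0\quad\Longrightarrow\quad\Var_P(ah_x)>0 .
\end{equation}

\emph{(i)} For $\sigma=0$ the space $L^2(\mu;\R^d)$ is finite-dimensional. Every vector $P[g\psi]$ with $g\in L^2(P)$ is orthogonal to $\ker T$, so $(T+\lambda)^{-1}P[g\psi]$ has a limit as $\lambda\to0$. By~\eqref{eq:foc}, $\nabla f=-(T+\lambda)^{-1}P[\ell(\phi)\psi]$ in this space. Hence $\lambda a$ and $h_x$ extend continuously to $\lambda\in[0,1]$. They are bounded there by constant multiples of $1+|w|^2$ and $1+|w|$, respectively. So $\Var_P(\lambda ah_x)$ is continuous on $[0,1]$.

For each $\lambda\in[0,1]$, as $|w|\to\infty$,
\[
(\lambda a)(w,0)=\frac{\sqrt2\,|w|^2}n\sum_l\cos(w\cdot x_l)+O(|w|).
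\]
The sum is almost periodic, so it exceeds $n/2$ at arbitrarily large $w$. Thus $\lambda a\not\equiv0$. The argument for~\eqref{eq:positive} applies to $\lambda a$ also at $\lambda=0$. The variance is therefore positive on $[0,1]$, and so is its minimum.

\emph{(ii)} Suppose that $a\equiv0$. Then $f=0$, and~\eqref{eq:foc} gives $U^*s=0$, that is, $\operatorname{div}(s\mu)=0$. With $u$ from~\eqref{eq:M} we get $\|s\|_\mu^2=-\int u\operatorname{div}(s\mu)\,dx=0$, a contradiction. So~\eqref{eq:positive} applies.

By~\eqref{eq:identity} and the central limit theorem in Hilbert space, $\sqrt mD$ converges in law to the image under $R$ of a centred Gaussian vector with the covariance of $a\psi$. The operator $R$ is injective. The function $a\psi$ is continuous and vanishes at $w=0$, but not identically. The limit is therefore not zero, and Fatou's lemma gives the second claim.

\emph{(iii)} Let $|x|\to\infty$. By the Riemann--Lebesgue lemma and dominated convergence, $P[\phi(x)\psi]=\nabla k(\cdot-x)\to0$ in $L^2(\mu;\R^d)$. The same lemma gives $P[a\phi(x)]\to0$ and
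\[
P[a^2\phi(x)^2]=P\bigl[a^2\bigl(1+\cos(2w\cdot x+2b)\bigr)\bigr]\to\|f\|_\HH^2 .
\]
Hence $\sup_xV_\lambda(x)\ge\|f\|_\HH^2$.

Let $O$ be a unit ball whose centre is at distance $\sigma\sqrt t/2$ from the origin. For small $\lambda$ we have $\mu\ge\lambda^{1/2}$ on $O$. By Proposition~\ref{prop:approx},
\[
\int_O|s-\nabla f|^2\,dx\le\lambda^{-1/2}\Ap(\lambda)\to0 .
\]
For a flat $q_0$ we have $|s(x)|\ge|x|-\max_l|x_l|$. So $c\sqrt t\le\sup|\nabla f|\le C\|f\|_\HH$ for small $\lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:rbf}}
\label{app:rbf}
Here constants may depend on $\rho$ and on the problem. Condition (A1) holds, so Proposition~\ref{prop:approx} gives
\begin{equation}
\label{eq:rbfA}
\|Rs\|_\mu\le\Ap(\lambda)^{1/2}\le Ce^{-c_1\sqrt t}.
\end{equation}

\emph{Upper bound.} Let $\lambda_*=m^{-1/4}$. For $\lambda\ge\lambda_*$, \eqref{eq:identity} and~\eqref{eq:resid} give
\[
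\|D_\lambda\|_\mu\le\|Z\|_\mu=\|(T_m-T)(T+\lambda)^{-1}s\|_\mu\le Cm^{1/4}\|T_m-T\| .
\]
Passing to the Hilbert--Schmidt norm shows that $\E\|T_m-T\|^2\le P[\|\psi\|_\mu^4]/m\le C/m$. By~\eqref{eq:monotone},
\[
\E\sup_{\lambda>0}\|D_\lambda\|_\mu^2\le C\Ap(\lambda_*)+Cm^{-1/2},
\]
and~\eqref{eq:rbfA} gives the upper bound.

\emph{Lower bound.} We show that the RFF residual $R_ms$ is much larger than $Rs$. Let $W=C_0\sqrt{\log m}$, with $C_0$ so large that $\max_j|w_j|\le W$ has probability at least $1/2$ for large $m$. We work on this event, with $\lambda\le1$.

With $M$ from~\eqref{eq:M}, put $G=M\,(s-\nabla f_m)$. Since $s-\nabla M/M$ is affine, $G=\nabla M+MF$ for an entire map $F:\mathbb C^d\to\mathbb C^d$. By~\eqref{eq:crude}, $|\nabla f_m(z)|\le C\lambda^{-1/2}We^{W|z|}$. Hence, for large $m$,
\begin{equation}
\label{eq:growth}
|G(z)|\le\lambda^{-1/2}e^{2W(1+|z|)},\qquad z\in\mathbb C^d .
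\end{equation}
Let $\gamma=\gamma_{\sigma/\sqrt2}$. Since $\mu$ is proportional to $M\gamma_\sigma$, we have $M^2\gamma\le C\mu$, and so
\begin{equation}
\label{eq:Gnorm}
\|G\|_{L^2(\gamma)}\le C\|R_ms\|_\mu .
\end{equation}

\emph{Step 1: $G$ is not small on a fixed complex ball.} Choose $e\in\R^d$ such that the numbers $e\cdot x_l$ are not all equal. The function $\zeta\mapsto M(\zeta e)$ is entire of exponential type, and its logarithm is strictly convex on $\R$. By Hadamard's factorization theorem it has a zero. So $M$ vanishes at some $z_0\in\mathbb C^d$, to some order $j_0\ge1$. The Taylor terms of degree $j_0-1$ of $G$ at $z_0$ are those of $\nabla M$. They are not all zero, and they do not depend on $f_m$. Cauchy's estimates give
\[
\sup_{|z|\le r_0}|G(z)|\ge c_0>0,\qquad r_0=|z_0|+1,
\]
where $c_0$ depends only on the problem.

\emph{Step 2: polynomials.} Every polynomial map $Q$ of degree at most $N$, where $N\ge1$, satisfies
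\[
\sup_{|z|\le r_0}|Q(z)|\le e^{C_2\sqrt N}\|Q\|_{L^2(\gamma)} .
\]
To see this, let $H_j$ be the orthonormal Hermite polynomials, so that $\sum_jH_j(z)\zeta^j/\sqrt{j!}=e^{\zeta z-\zeta^2/2}$. For $j\ge1$, Cauchy's estimate on $|\zeta|=\sqrt j$ and Stirling's bound give $|H_j(z)|\le\sqrt e\,j^{1/4}e^{\sqrt j|z|}$. After rescaling, $Q$ is a combination of at most $(N+1)^d$ products of these polynomials. The claim follows by the Cauchy--Schwarz inequality.

\emph{Step 3: truncation.} Let $G_j$ be the homogeneous part of degree $j\ge1$ of $G$ at the origin. By~\eqref{eq:growth} and Cauchy's estimate on complex lines,
\[
|G_j(z)|\le\lambda^{-1/2}e^{2W}(2eW|z|/j)^j .
\]
The norm of $|x|^j$ in $L^2(\gamma)$ is at most $(C\sqrt j)^j$. Therefore
\[
\|G_j\|_{L^2(\gamma)}+\sup_{|z|\le r_0}|G_j(z)|\le\lambda^{-1/2}e^{2W}\bigl(C_3W/\sqrt j\bigr)^j .
\]
Let $S\ge\max(16,C_3^4)$ be a constant, and put
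\[
N=\lceil SW^2\rceil,\qquad\lambda=S^{-SW^2/4}=m^{-\theta},\qquad\theta=\tfrac14C_0^2S\log S .
\]
For $j>N$ we have $C_3W/\sqrt j\le S^{-1/4}\le1/2$. For large $m$, the sum of the above bounds over $j>N$ is thus at most
\[
\lambda^{-1/2}e^{2W}S^{-N/4}\le e^{2W}S^{-SW^2/8}\le e^{-W^2}.
\]

Apply Step 2 to the Taylor polynomial of $G$ of degree $N$, and use Step 1:
\[
c_0\le e^{2C_2\sqrt S\,W}\bigl(\|G\|_{L^2(\gamma)}+e^{-W^2}\bigr)+e^{-W^2}.
\]
With~\eqref{eq:Gnorm}, this gives $\|R_ms\|_\mu\ge e^{-3C_2\sqrt S\,W}$ for large $m$. On the other hand, \eqref{eq:rbfA} gives $\|Rs\|_\mu\le C\exp(-\frac12c_1W\sqrt{S\log S})$. The constants $c_1$ and $C_2$ do not depend on $S$, so we can fix $S$ with $c_1\sqrt{\log S}>6C_2$. Then, for large $m$ and with probability at least $1/2$,
\[
\|D\|_\mu\ge\|R_ms\|_\mu-\|Rs\|_\mu\ge\tfrac12e^{-3C_2\sqrt S\,W}.
\]
This proves the lower bound. \qed

\subsection{Proof of Corollary~\ref{cor:stat}}
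\label{app:stat}
Choose $\Gamma$ so that every sample from $p_0$ gives a problem of size $\Gamma$. Constants may now depend on $\Gamma$, and $\Lambda\le C\log n$. Let $p_\sigma=p_0*\gamma_\sigma$. Then
\[
J(p_\sigma\|p_{f_m})\le\int|\nabla\log\mu-\nabla\log p_\sigma|^2p_\sigma\,dx+\int|s-\nabla f_m|^2p_\sigma\,dx .
\]
For $|y|,|y'|\le\Gamma$ we have
\begin{equation}
\label{eq:ratio}
\gamma_\sigma(x-y)\le e^{C(1+|x|)}\gamma_\sigma(x-y').
\end{equation}

Put $\bar y(x)=\int y\,\gamma_\sigma(x-y)\,p_0(dy)/p_\sigma(x)$. Then
\[
\nabla\log\mu(x)-\nabla\log p_\sigma(x)=\frac1{\sigma^2\mu(x)}\cdot\frac1n\sum_l(x_l-\bar y(x))\,\gamma_\sigma(x-x_l).
\]
The summands are independent and centred. By~\eqref{eq:ratio}, they are at most $e^{C(1+|x|)}p_\sigma(x)$ in norm, and $\mu(x)\ge e^{-C(1+|x|)}p_\sigma(x)$. The mean square of the left-hand side is therefore at most $e^{C(1+|x|)}/n$. So the first integral has expectation at most $C/n$.

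For the second integral, Proposition~\ref{prop:approx} and Theorem~\ref{thm:pointwise} give
\[
\E\|s-\nabla f_m\|_\mu^2\le2\,\E\Ap(\lambda)+2\,\E\|D\|_\mu^2\le Cn^{-2}\log^{4r}n .
\]
By~\eqref{eq:crude}, (A1) and the Cauchy--Schwarz inequality, $\E|s(x)-\nabla f_m(x)|^2\le C(n^2+|x|^2)$. Split the integral at $|x|=L$, and use $p_\sigma\le e^{C(1+L)}\mu$ on the inner part. Its expectation is at most
\[
e^{C(1+L)}n^{-2}\log^{4r}n+Cn^2e^{-cL^2}.
\]
This is $O(1/n)$ when $L$ is a large constant multiple of $\sqrt{\log n}$. \qed

\end{document}
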